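\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,theorem,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}

\allowdisplaybreaks

\begin{document}

\title{Decentralized Caching with Intra-File Coded Prefetching: The Optimal Gain for \\ Many Users and Files Is $KM/N+1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study a two-phase caching network with $N$ files and caches of size $M$, in which the number $K$ of users that will make a request is unknown during placement. For fixed $\mu=M/N\in(0,1)$, $N\geq K$ and $K\to\infty$, the coded caching gain is $K\mu+1+o(1)$ for centralized caching and $K\mu+o(1)$ for decentralized caching with uncoded prefetching. We show that, when each file is coded separately, the supremum of the constants $c$ for which one placement has gain at least $K\mu+c$ for all large $K$ is exactly $1/4$. Thus such prefetching closes one quarter of the gap to centralized caching, and no more. The scheme is linear and fills the caches independently. The converse allows nonlinear codes and coordinated caches. For $\mu>1/2$ and a large library, it also allows coding across files, and so holds for all schemes.
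\end{abstract}

\section{Introduction}

Consider a server that holds $N$ files and reaches $K'$ users over an error-free shared link \cite{mn14,mn15}. In the placement phase, each user fills a cache that can hold $M$ files. In the delivery phase, $K$ of the users request one file each. With $\mu=M/N$, serving them separately costs $K(1-\mu)$ files. The factor by which coded multicasting lowers this cost is the \emph{coded caching gain}.

For $N\geq K$, the centralized scheme of \cite{mn14} has gain $K\mu+1$ when $K\mu$ is an integer, but its placement needs the number and the identities of the requesting users. The decentralized scheme of \cite{mn15} needs neither. Its gain exceeds $K\mu$ only by an amount that is exponentially small in $K$, and it is optimal under uncoded prefetching for all $K$ at once \cite{yma16}. Asymptotically, the missing unit of gain is the whole price of decentralization.

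Wei and Ulukus \cite{wu} showed that this price can be lowered by coding within each file. Their users cache random symbols of an $(rF,F)$ maximum distance separable (MDS) codeword; see also \cite{rmm18}, and \cite{rmm19} for three users. The code must be tuned to $K$: for fixed $r>1$ and large $K$, the gain is only about $K\mu/r$. In the hotplug model \cite{mt}, $K$ is known and only the identities are not. For that model, Tuninetti \cite{t1,t2} recently attained the centralized rate with Reed--Solomon and Reed--Muller codes, again with placements that depend on $K$. This leaves the question that the decentralized model poses: how much can one coded placement gain when $K$ is not known?

In this work, we answer this question for large $K$ and $N\geq K$, for every fixed $\mu\in(0,1)$ and for the class considered in \cite{wu}, namely prefetching that codes each file separately. For every $c<1/4$ there is a placement with gain at least $K\mu+c$ for all large $K$. For $c>1/4$ there is none, even with nonlinear codes. If $\mu>1/2$ and the library is large, this remains true with no restriction on the scheme. Since the gain for known $K$ is $K\mu+1$, not knowing $K$ costs three quarters of a unit of gain.

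In our scheme, a small part of each cache is negatively correlated with the caches of whichever users turn out to be active. Exterior powers make this possible; they are also used in determinant codes for distributed storage \cite{em}. The server combines blocks that differ only in one user's cache pattern, as is done for repair in \cite{twb}, and decodability follows from a theorem on non-commutative rank \cite{fr,iqs}. The converse starts from shifted demands, as in the proof of \cite[Theorem 4]{yma17}. Its new element is a schedule in which the users leave gradually, which ties the rates for different $K$ together.

\section{System Model and Background}

The files $W_1,\dots,W_N$ are independent and uniform, with $F$ bits each. User $k\in[K']$ stores a function $Z_k$ of the files, of at most $MF$ bits. The placement may be randomized. As in \cite{mn15}, this randomness is independent of the files, is known in the delivery phase, and is not counted in the memory. The prefetching is \emph{intra-file} if
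\begin{align}
Z_k=(\phi_{k,1}(W_1),\dots,\phi_{k,N}(W_N))
\end{align}
for arbitrary functions $\phi_{k,n}$. Given the active users and their requests $d_k$, the server broadcasts a message $X$. Each active user must recover $W_{d_k}$ from $X$ and $Z_k$.

Since $K$ is unknown, a placement is described by a sequence of rates, as in \cite{yma16}. Fix $\mu\in(0,1)$. We call $(R_K)_{K\geq1}$ \emph{achievable} if the following holds for all $N$, $K'$ and $\eta>0$, with $M=\mu N$ and for arbitrarily large $F$: there is one placement under which any $K\leq K'$ users, with any requests, can be served with $(R_K+\eta)F$ bits and error probability at most $\eta$. The \emph{excess gain} of the sequence is
\begin{align}
\liminf_{K\to\infty}\left(\frac{K(1-\mu)}{R_K}-K\mu\right).
\end{align}
Let $\rho=(1-\mu)/\mu$. The excess gain equals $c$ whenever
\begin{align}\label{expansion}
R_K=\rho-\frac{\rho}{\mu}\cdot\frac{c}{K}+o\!\left(\frac1K\right).
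\end{align}
The decentralized uncoded rate $\rho(1-(1-\mu)^K)$ of \cite{mn15} has $c=0$. The centralized rate of \cite{mn14} is $K(1-\mu)/(1+K\mu)$ for integer $K\mu$, with memory sharing in between. It satisfies \eqref{expansion} with $c=1$, but uses a different placement for each $K$.

\section{Decentralized Caching with Corrective Labels}

Let $H=\mathbb{F}_q^n$ with $q\geq3$, let $t=\lfloor\mu n\rfloor$, and let $V=\bigwedge^tH$. A basis $e_1,\dots,e_n$ of $H$ gives a basis $(e_S)$ of $V$, indexed by the $t$-subsets of $[n]$. For a subspace $A\subseteq H$, put
\begin{align}
V_i(A)=\textstyle\bigwedge^iA\wedge\bigwedge^{t-i}H .
\end{align}
If $A$ is spanned by $\{e_b:b\in\mathcal{A}\}$, then $V_i(A)$ is spanned by the $e_S$ with $|S\cap\mathcal{A}|\geq i$. We call $|S\cap\mathcal{A}|$ the \emph{level} of $e_S$.

Each file is cut into blocks of $\dim V$ symbols, and a block is regarded as a linear functional on $V$. To store or send a subspace $E\subseteq V$ of a block means to store or send its restriction to $E$. This takes $\dim E$ symbols. We first illustrate the idea.

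\begin{example}\label{ex1}
\normalfont Let $\mu=1/2$ and let $n$ and $q$ be large. Suppose that each user picks a random vector $v$ and stores $V_1(\langle v\rangle)$. The vectors of the active users can be completed to a basis, in which user $k$ stores the $e_S$ with $k\in S$. This is the uncoded placement of \cite{mn15} in disguise.

Now let a user, with probability $1/3$, instead pick a random hyperplane $C$ and store $\bigwedge^tC$. Suppose that $a$ active users have picked vectors, which span $A$. In a basis adapted to $A$ and $C$, our user stores the $e_S$ that avoid one particular basis vector of $A$. It therefore holds a fraction $1-i/a$ of level $i$. That is, it holds more of what few of the others hold, no matter who they are or how many. Theorem~\ref{thm_ach} shows that this gives $R_K=1-\frac{1}{3K}+o(1/K)$, in place of $1-2^{-K}$. \QEDA
\end{example}

\subsection{Placement}

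Fix an integer $m$ with $(1-\mu)^m\leq\mu$. Let $\theta\in\{0,\dots,m\}$ be a random threshold, supported on at most two consecutive integers, such that
\begin{align}
f(x)=\Pr[\Bin(m,x)\leq\theta]\quad\text{satisfies}\quad f(\mu)=\mu .
\end{align}
Define
\begin{align}
\lambda=-f'(\mu)=m\Pr[\Bin(m-1,\mu)=\theta],\quad p=\frac{1}{2\lambda+1}.
\end{align}
As $m\to\infty$, we have $\theta=\mu m+O(\sqrt m)$, and so $\lambda=\Theta(\sqrt m)$ by the de Moivre--Laplace theorem.

For each block position, each user independently draws a label $\omega_k$ and stores the subspace $Z(\omega_k)$ of that block of every file.
\begin{itemize}
\item With probability $1-p$, the label is \emph{ordinary}. It is a uniformly random line $\langle v\rangle\subseteq H$, and $Z=V_1(\langle v\rangle)$.
\item With probability $p$, the label is \emph{corrective}. It is a uniformly random subspace $C$ of codimension $m$, together with an independent copy of $\theta$, and $Z=V_{t-\theta}(C)$.
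\end{itemize}
As $n\to\infty$, the expected fraction stored tends to $\mu$ for both kinds of label. Leaving a vanishing fraction of each file uncached therefore meets the memory constraint.

\subsection{Delivery}

Let $\KK$ be the algebraic closure of $\mathbb{F}_q$, and extend scalars in $V$ to $\KK$. Write $\dim_YE=\dim E-\dim(E\cap Y)$. The \emph{deficiency} of a finite family of subspaces $E_j\subseteq V$ with weights $x_j\geq0$ is
\begin{align}\label{defi}
\delta=\max_{Y\subseteq V}\Big\{\dim(V/Y)-\sum_jx_j\dim_YE_j\Big\}\geq0 .
\end{align}

\begin{lemma}\label{lem_span}
(a) Let the weights be rational, and let $B$ be a sufficiently divisible integer. Attach $x_jB$ generic vectors $z\in\KK^B$ to each $E_j$. Then the subspaces $E_j\otimes z$ span a subspace of codimension at most $\delta B$ in $V\otimes\KK^B$.

(b) Some maximizer in \eqref{defi} is invariant under every automorphism of $V$ that permutes the weighted family.
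\end{lemma}
\begin{Proof}
We use the following result \cite{fr}, \cite[Theorem 1.5]{iqs}. Let $\mathcal{B}$ be a linear space of maps $P\to Q$ between finite-dimensional spaces over an infinite field. Then, for some $e\geq1$, the space $\mathcal{B}\otimes\KK^{e\times e}$ contains a map of rank
\begin{align}\label{ncrank}
e\cdot\min_{P'\subseteq P}\big(\dim(P/P')+\dim\mathcal{B}P'\big).
\end{align}
(The rectangular case follows by padding with zeros.)

Let $B_0$ be a common denominator of the weights. Let $P$ be the direct sum of $x_jB_0$ copies of each $E_j$, and let $Q=V\otimes\KK^{B_0}$. Let $\mathcal{B}$ consist of the maps that tensor each summand with an arbitrary vector of $\KK^{B_0}$ and add the results. If $Y$ is the span of all components of all vectors in $P'$, then $\mathcal{B}P'=Y\otimes\KK^{B_0}$ and $\dim(P/P')\geq B_0\sum_jx_j\dim_YE_j$. So the minimum in \eqref{ncrank} is at least $B_0(\dim V-\delta)$. A map in $\mathcal{B}\otimes\KK^{e\times e}$ is a choice of vectors as in (a), with $B=eB_0$. Direct sums give all multiples of this $B$, and a lower bound on rank is a Zariski-open condition. This proves (a).

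The function maximized in \eqref{defi} is supermodular in $Y$. Hence the sum of two maximizers is a maximizer, and there is a unique largest one. This proves (b).
\end{Proof}

\medskip
Each block position has a label vector $\omega=(\omega_1,\dots,\omega_K)$ for the active users, with product distribution $P(\omega)$. Write $\omega_{-k}$ for $\omega$ without its $k$th entry. Suppose that for each $\omega$ we have chosen finitely many subspaces $E_j(\omega)\subseteq V$ with weights $g_j(\omega)\geq0$. Let $\delta_k(\omega_{-k})$ be the deficiency of the family that contains, for every value of $\omega_k$,
\begin{align}
&Z(\omega_k) &&\text{with weight }P(\omega_k),\label{fam1}\\
&E_j(\omega)\cap Z(\omega_k) &&\text{with weight }P(\omega_k)g_j(\omega).\label{fam2}
\end{align}

\begin{lemma}\label{lem_del}
As $F\to\infty$, any requests of the $K$ users can be served at a rate that approaches
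\begin{align}\label{genrate}
\frac{1}{\dim V}\,\E\Big[\sum_jg_j(\omega)\dim E_j(\omega)+\sum_{k=1}^K\delta_k(\omega_{-k})\Big].
\end{align}
\end{lemma}
\begin{Proof}
Since \eqref{genrate} is continuous in the probabilities and the weights, we may approximate them by rationals. By the law of large numbers, all but an arbitrarily small fraction of the block positions can be arranged in batches that have exactly $BP(\omega)$ positions for each $\omega$. The rest are sent uncoded. Coefficients from a finite extension of $\mathbb{F}_q$ are available, because several blocks with the same label vector can be treated as one block over that extension.

In a batch, for each $\omega$ and $j$, the server forms $BP(\omega)g_j(\omega)$ sums $y=y_1+\dots+y_K$ and sends the subspace $E_j(\omega)$ of each. Here $y_k$ is a linear combination of those blocks of $W_{d_k}$ whose label vectors agree with $\omega$ outside entry $k$. For $l\neq k$, user $k$ has the label $\omega_k$ at every block that occurs in $y_l$. So it knows $y_l$ on $Z(\omega_k)$, and it learns $y_k$ on $E_j(\omega)\cap Z(\omega_k)$.

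Fix $k$ and $\omega_{-k}$. The corresponding $B'=BP(\omega_{-k})$ blocks of $W_{d_k}$ form one functional on $V\otimes\KK^{B'}$. User $k$ knows it on subspaces of the form $E\otimes z$, with $E$ and the multiplicities given by \eqref{fam1} and \eqref{fam2}. The vectors $z$ for \eqref{fam2} are coefficient vectors that the server can choose freely, and separately for each $(k,\omega_{-k})$. The vectors for \eqref{fam1} are the $B'$ unit vectors. This loses no generality, since $B'$ generic vectors become the unit vectors after a change of basis of $\KK^{B'}$. By Lemma~\ref{lem_span}(a), at most $\delta_k(\omega_{-k})B'$ symbols are missing. The server sends these directly.
\end{Proof}

\medskip
We now choose the subspaces and the weights. For $a\geq m$, let $\varphi(a,i)$ be the probability that $m$ draws without replacement from $a$ items, of which $i$ are marked, give at most $\theta$ marked items. For $a<m$, let $\varphi(a,i)=\mu$. Fix a constant $\gamma$ with $0<\gamma<\gamma_0=p\lambda\rho/\mu$, and put
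\begin{align}
u(a,i)=(1-p)\mu+p\varphi(a,i),\quad G(a,i)=\frac{1}{u(a,i)}-\frac{\gamma}{K}.
\end{align}
The function $u$ is bounded away from $0$ and $1$ and is nonincreasing in $i$. So $G$ is bounded and nondecreasing in $i$, and $G\geq1$ for large $K$. The finitely many other values of $K$ are served uncoded.

If $\omega$ has $a$ ordinary labels, which span $A$, we take $E_j(\omega)=V_j(A)$ for $0\leq j\leq a$, with
\begin{align}\label{weights}
g_0=G(a,0)-1,\quad g_j=G(a,j)-G(a,j-1).
\end{align}
Thus a coordinate of level $i$ is sent with total weight $G(a,i)-1$. Algorithm~\ref{alg} summarizes the scheme. The placement does not involve $K$, and $K'$ affects only how large $n$, $q$ and $F$ have to be.

\begin{algorithm}
\caption{Decentralized caching with corrective labels}\label{alg}
\begin{algorithmic}[1]
\Procedure{Coded Prefetching}{$m$}
\For{each user $k$ and each block position}
\State draw $\omega_k$; store $Z(\omega_k)$ for every file
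\EndFor
\EndProcedure
\Procedure{Delivery}{$d_1,\dots,d_K$}
\For{each batch, each $\omega$ and each $j$}
\State form $BP(\omega)g_j(\omega)$ sums $y_1+\dots+y_K$
\State send the subspace $V_j(A)$ of each sum
\EndFor
\State send the symbols that are still missing
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_ach}
Let $\mu\in(0,1)$ and $(1-\mu)^m\leq\mu$. Algorithm~\ref{alg}, with $\gamma$ tending to $\gamma_0$ slowly as $K$ grows, achieves a sequence that satisfies \eqref{expansion} with
\begin{align}
c=\frac{1-p}{4}=\frac14-O(m^{-1/2}).
\end{align}
\end{theorem}
\begin{Proof}
We first evaluate \eqref{genrate} for fixed $K$ and $\gamma$ as $n,q\to\infty$. In this limit, the ordinary labels are linearly independent with probability tending to one. If there are $a$ of them, the fraction of coordinates of level $i$ tends to $\pi_a(i)=\Pr[\Bin(a,\mu)=i]$.

\emph{The deficiency.} Fix $k$ and $\omega_{-k}$, with $a\geq m$ independent ordinary labels that span $A$. The family \eqref{fam1}--\eqref{fam2} is permuted by every element of $GL(H)$ that preserves $A$. By Lemma~\ref{lem_span}(b), we need only consider subspaces $Y$ that are invariant under this group. Take a basis of $H$ adapted to $A$. The diagonal matrices act on the $e_S$ by distinct characters, since $q\geq3$, so $Y$ is spanned by some of the $e_S$. Permutations of the basis that preserve $\mathcal{A}$ show that $Y$ is a sum of whole levels. The maps $e_b\mapsto e_b+e_{b'}$, with $b\notin\mathcal{A}$ and $b'\in\mathcal{A}$, show that $Y$ contains level $i+1$ if it contains level $i$. Hence $Y=V_s(A)$ for some $0\leq s\leq a+1$, and $V/Y$ consists of the levels $i<s$.

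Suppose that $\omega_k=\langle v\rangle$ is ordinary and $v\notin A$. Include $v$ in the adapted basis. Then $Z(\omega_k)$ contains a fraction tending to $\mu$ of each level $i$, and these coordinates have level $i+1$ with respect to $A+\langle v\rangle$. By \eqref{weights}, each of them is counted in \eqref{fam1} and \eqref{fam2} with total weight $P(\omega_k)G(a+1,i+1)$.

Suppose that $\omega_k$ is corrective and $A+C=H$, which holds with probability tending to one. Choose the adapted basis so that $C$ is spanned by all basis vectors except a set $\mathcal{M}\subseteq\mathcal{A}$ of size $m$. Then $Z(\omega_k)$ is spanned by the $e_S$ with $|S\cap\mathcal{M}|\leq\theta$. On average over $\theta$, these make up a fraction $\varphi(a,i)$ of level $i$. Each of them is counted with total weight $P(\omega_k)G(a,i)$.

The limit of $\delta_k/\dim V$ is therefore at most $\max_s\sum_{i<s}\pi_a(i)(1-T(a,i))$, where
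\begin{align}
T(a,i)=(1-p)\mu\,G(a+1,i+1)+p\varphi(a,i)G(a,i).
\end{align}
For $a<m$ we use $\delta_k\leq\dim V$. So the deficiencies contribute at most
\begin{align}\label{bad}
K\Pr[a<m\text{ or }T(a,i)<1]
\end{align}
to \eqref{genrate}, where $a\sim\Bin(K-1,1-p)$ and $i\sim\Bin(a,\mu)$.

\emph{Typical levels have no deficiency.} Write $u=u(a,i)$ and $u'=u(a+1,i+1)$. Then
\begin{align}\label{Teq}
T(a,i)=1-\frac{\gamma u}{K}+(1-p)\mu\,\frac{u-u'}{uu'}.
\end{align}
To compute $u-u'$, add one marked item to the $a$ items. It enters the sample with probability $m/(a+1)$, and then replaces the last draw. Hence $\varphi(a,i)-\varphi(a+1,i+1)$ equals $m/(a+1)$ times the probability that the first $m-1$ draws give exactly $\theta$ marked items and the last draw is unmarked. If $K\to\infty$, $a/K\to1-p$ and $i/a\to\mu$, it follows that $u,u'\to\mu$ and
\begin{align}
K(u-u')\to\frac{p\lambda(1-\mu)}{1-p}.
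\end{align}
By \eqref{Teq}, $K(T(a,i)-1)\to\mu(\gamma_0-\gamma)>0$. So for large $K$ we have $T(a,i)\geq1$ whenever $(a/K,i/a)$ lies in a fixed neighborhood of $(1-p,\mu)$. By Hoeffding's inequality, \eqref{bad} is exponentially small in $K$.

\emph{The rate.} The first term of \eqref{genrate} tends to $\E[G(a,i)]-1$, where now $a\sim\Bin(K,1-p)$ and $i\sim\Bin(a,\mu)$. A sample of $m$ independently marked items contains $\Bin(m,\mu)$ marked ones. Therefore $\E[u]=\mu$ exactly, and
\begin{align}
\E\Big[\frac1u\Big]=\frac1\mu+\frac{1}{\mu^2}\E\Big[\frac{(u-\mu)^2}{u}\Big].
\end{align}
Since $\varphi(a,i)=f(i/a)+O(1/a)$, we have
\begin{align}
u-\mu=-p\lambda\Big(\frac ia-\mu\Big)+O\Big(\Big(\frac ia-\mu\Big)^2+\frac1a\Big).
\end{align}
The binomial moments and the concentration of $a$ then give $K\,\E[(u-\mu)^2/u]\to p^2\lambda^2(1-\mu)/(1-p)$. The rate is thus
\begin{align}
\rho-\frac1K\Big(\gamma-\frac{\rho}{\mu}\cdot\frac{p^2\lambda^2}{1-p}\Big)+o\Big(\frac1K\Big).
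\end{align}
The placement does not depend on $\gamma$, so we may let $\gamma$ tend to $\gamma_0$ slowly with $K$. This gives \eqref{expansion} with $c=p\lambda-p^2\lambda^2/(1-p)$. Finally, $p\lambda=(1-p)/2$.
\end{Proof}

\section{Converse}

Given an achievable sequence, fix $N$ and $K'$, and fix a realization of the placement for which all error probabilities are small. By space sharing over all permutations of the users and of the files, we may assume that the scheme is symmetric \cite{tian}. This preserves intra-file prefetching. Entropies are measured in files. We omit the terms due to $\eta$ and to Fano's inequality. For fixed $N$ and $K'$ there are finitely many of them, and they vanish as $\eta\to0$ and $F\to\infty$.

Assume for now that the prefetching is intra-file. Consider rounds $i=1,\dots,I$ of delivery from the same caches. Round $i$ has $K_i$ active users and message $X_i$. Define
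\begin{align}
\psi(i,j)=H(W_j\mid X_{\leq i},W_{>j})\in[0,1].
\end{align}
We view $(i,j)$ as a cell in row $i$ and column $j$, lying on \emph{diagonal} $k=i+j-1$. We need three facts. First, conditioning reduces entropy, so
\begin{align}\label{mono}
\psi(i+1,j)\leq\psi(i,j).
\end{align}
Second, by the chain rule,
\begin{align}\label{row}
\sum_j(1-\psi(i,j))=H(X_{\leq i})\leq\sum_{i'\leq i}R_{K_{i'}}.
\end{align}
Third, let a user with cache $Z$ \emph{follow diagonal $k$}, meaning that it requests file $j=k+1-i$ in round $i$. As it decodes this file,
\begin{align}
H(Z|X_{<i},W_{>j})&\geq H(Z,W_j|X_{\leq i},W_{>j})\notag\\
&=\psi(i,j)+H(Z|X_{\leq i},W_{>j-1}).\label{chain}
\end{align}
If it does so in rounds $1,\dots,i_1$, where $i_1\leq k$, then \eqref{chain} telescopes to
\begin{align}\label{diag}
\sum_{i\leq i_1}\psi(i,k+1-i)\leq H(Z\mid W_{>k})\leq\mu k .
\end{align}
The last step uses intra-file prefetching and symmetry.

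\begin{example}\label{ex2}
\normalfont Let $K\leq N$ users follow the diagonals $1,\dots,K$ for $I=K\mu$ rounds, where $K\mu$ is an integer. These diagonals have $IK-\binom I2$ cells. Write $1=\psi+(1-\psi)$ in each cell, and apply \eqref{diag} and \eqref{row}:
\begin{align}
IK-\binom I2\leq\mu\binom{K+1}{2}+\binom{I+1}{2}R_K .
\end{align}
This gives $R_K\geq(K-I)/(I+1)$, which is the centralized rate; compare \cite[Theorem 4]{yma17}. So the best gain for known $K$ is $K\mu+1$. \QEDA
\end{example}

When the bound in Example~\ref{ex2} is nearly tight, $\psi$ on diagonal $k$ falls from $1$ to $0$ near row $\mu k$. After that row, the user has little left to contribute. We therefore let it leave, so that later rounds are served at the rates for fewer users. We also use only some of the diagonals, with a spacing that grows in later rounds.

\begin{theorem}\label{thm_con}
Let $\mu\in(0,1)$, $L>e^2$, and
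\begin{align}\label{cL}
c>\frac14\cdot\frac{\ln L+2}{\ln L-2}.
\end{align}
If $K_0$ is large enough in terms of $\mu$, $L$ and $c$, then no sequence achievable with intra-file prefetching satisfies
\begin{align}\label{hyp}
\frac{K(1-\mu)}{R_K}\geq K\mu+c\quad\text{for all }K\in[K_0,LK_0].
\end{align}
If $\mu>1/2$, then no achievable sequence at all satisfies \eqref{hyp}.
\end{theorem}
\begin{Proof}
Suppose that \eqref{hyp} holds. Choose $\Lambda\in(1,\frac12\ln L)$ with $c>\frac{\Lambda+1}{4(\Lambda-1)}$, and define $\epsilon\in(0,1)$ by $\Lambda=\ln(1+1/\epsilon)$. For a large integer $\ell$, put
\begin{align}
&D=\ell^5,\qquad I=\lfloor\mu D\rfloor,\qquad N=K'=2D,\notag\\
&x_i=1-\frac{i}{\mu D},\qquad K_i=\Big\lfloor\frac D2(x_i+\epsilon)^2\Big\rfloor .
\end{align}
Since $(1+1/\epsilon)^2<L$, for every large $K_0$ we can choose $\ell$ so that $K_1,\dots,K_I\in[K_0,LK_0]$. Then
\begin{align}\label{gap}
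\rho-R_{K_i}\geq\frac{\rho c}{\mu K_i+c}>0 .
\end{align}
We consider only cells with $i\leq I$ on the diagonals $k\leq D$. Implied constants depend only on $\mu$, $\epsilon$ and $c$.

\emph{Step 1: The schedule.} Divide the diagonals into groups of $\ell$, where group $h$ consists of those with $(h-1)\ell<k\leq h\ell$. Put
\begin{align}
b_h=\Big\lceil\frac{1}{1-h\ell/D+\epsilon}\Big\rceil,\quad I_h=\min\{I,\lfloor\mu h\ell\rfloor+2\ell^4\}.
\end{align}
On a diagonal of group $h$, the cells with $i\leq I_h$ form the \emph{head}, and the others form the \emph{tail}. The tail cells with $i\leq I_h+2\ell$ are called \emph{seam} cells.

In group $h$, mark the first diagonal and every $b_h$th one after it. Each marked diagonal $k$ has its own user, who follows it throughout its head. The \emph{slack} of this user is $\mu k$ minus the sum of $\psi$ over the head. It is nonnegative by \eqref{diag}. After round $I_h$, a user of group $h$ with the least slack, say $s_h$, goes on to follow its tail, and the other users of the group leave. We call this user the \emph{survivor}. The choice is well defined, since the slacks depend only on the first $I_h$ rounds. By \eqref{diag}, the sum of $\psi$ over the survivor's tail is at most $s_h$.

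There are $D/\ell=o(D)$ survivors. Any other user in round $i$ belongs to a group with $I_h\geq i$, so that $1-h\ell/D\leq x_i+o(1)$. Group $h$ has at most $\ell(1-h\ell/D+\epsilon)+1$ users. Round $i$ therefore has at most $D(x_i^2/2+\epsilon x_i)+o(D)\leq K_i$ users. We add users with arbitrary requests to make the number exactly $K_i$.

\emph{Step 2: Summing the diagonals.} Take a diagonal $k$ in group $h$, and let $k-r_k$ be the nearest marked diagonal that does not exceed $k$. The first $r_k$ cells of the head contribute at most $r_k$. By \eqref{mono}, each later cell is at most the cell of the same column on diagonal $k-r_k$. So the head of diagonal $k$ sums to at most
\begin{align}\label{head}
r_k+\mu(k-r_k)-s_h=\mu k+(1-\mu)r_k-s_h .
\end{align}
Group $1$ has no tails. For $h\geq2$, take a tail cell that is not a seam cell. The cell of the same column on the diagonal of the survivor of group $h-1$ lies fewer than $2\ell$ rows earlier, and so it belongs to that survivor's tail. By \eqref{mono}, these cells of diagonal $k$ sum to at most $s_{h-1}$.

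Let $\Sigma$ be the sum of $\psi$ over all seam cells, and let $D'\leq D$ be a multiple of $\ell$. When we sum over $k\leq D'$, the slacks telescope. Also, the $r_k$ of group $h$ sum to at most $\ell(b_h-1)/2$. Hence the sum of $\psi$ over the diagonals $k\leq D'$ is at most
\begin{align}\label{upper}
\mu\binom{D'+1}{2}+\frac{1-\mu}{2}\sum_{h\leq D'/\ell}\ell(b_h-1)+\Sigma .
\end{align}

\emph{Step 3: Summing the rows.} Let $I'=\lfloor\mu D'\rfloor$. Let $U(D')$ be the sum of $\psi$ over the cells with $k\leq D'$ and $i>I'$, and let
\begin{align}
\Delta(D')=\sum_{i\leq I'}(I'-i+1)(\rho-R_{K_i})\geq0 .
\end{align}
By \eqref{row}, the sum of $\psi$ over the cells with $k\leq D'$ and $i\leq I'$ is at least
\begin{align}\label{lower}
I'D'-\binom{I'}{2}-\rho\binom{I'+1}{2}+\Delta(D').
\end{align}
Since $1+\rho=1/\mu$,
\begin{align}
&\mu\binom{D'+1}{2}+\binom{I'}{2}+\rho\binom{I'+1}{2}-I'D'\notag\\
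&\quad=\frac{(I'-\mu D')^2}{2\mu}+\frac{\mu D'+(\rho-1)I'}{2}\notag\\
&\quad=\frac{1-\mu}{2}D'+O(1).
\end{align}
Comparing \eqref{upper} with \eqref{lower}, we obtain
\begin{align}\label{main}
U(D')+\Delta(D')\leq\frac{1-\mu}{2}\sum_{h\leq D'/\ell}\ell b_h+\Sigma+O(1).
\end{align}

\emph{Step 4: The seam is negligible.} Trivially $\Sigma\leq2\ell D$. So \eqref{main} gives $U(D')=O(\ell D)$ for every $D'$. We use this to improve the bound on $\Sigma$. A seam cell satisfies
\begin{align}\label{seam}
\mu k+2\ell^4-1<i\leq\mu k+2\ell^4+3\ell .
\end{align}
As $k=i+j-1$ and $\mu<1$, each column contains $O(\ell)$ seam cells.

Let $D'$ be a multiple of $\ell^4$, and let $(i,j)$ be a seam cell with $D'-\ell^4<k\leq D'$. By \eqref{seam}, $i\geq I'+\ell^4$. The cells $(i',j)$ with $I'<i'\leq I'+\ell^4$ are all counted in $U(D')$, and by \eqref{mono} their average is at least $\psi(i,j)$. So the seam cells in this range of $k$ sum to $O(\ell)\,U(D')/\ell^4=O(\ell^3)$. There are $\ell$ such ranges, and therefore $\Sigma=O(\ell^4)=o(D)$.

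\emph{Step 5: The constant.} Take $D'=D$ in \eqref{main}. We have
\begin{align}
\frac1D\sum_h\ell b_h\leq\int_0^1\Big(\frac{1}{x+\epsilon}+1\Big)dx+o(1)=\Lambda+1+o(1).
\end{align}
On the other hand, $I-i+1\geq\mu Dx_i$, so \eqref{gap} gives
\begin{align}
\frac{\Delta(D)}{D}&\geq2c(1-\mu)\int_0^1\frac{x\,dx}{(x+\epsilon)^2}-o(1)\notag\\
&\geq2c(1-\mu)(\Lambda-1)-o(1).
\end{align}
Thus $4c(\Lambda-1)\leq\Lambda+1+o(1)$, which contradicts the choice of $\Lambda$ when $\ell$ is large. This proves the first claim.

\emph{Step 6: Arbitrary prefetching for $\mu>1/2$.} Let $J=D-I$ and $N=DJ+1$. Set aside one file $W_0$, and divide the others into $J$ bundles of $D$ files. From now on, $W_j$ denotes bundle $j$, and a round consists of $D$ deliveries. A user scheduled for column $j\leq J$ requests the files of bundle $j$ one at a time. A user scheduled for a column $j>J$ requests $W_0$ every time. All entropies are now conditioned on $W_0$ and measured in bundles.

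Define $\psi(i,j)$ as before for $j\leq J$. Let
\begin{align}
\xi_i=\sum_{i'\leq i}R_{K_{i'}}-H(X_{\leq i}),
\end{align}
which is nonnegative and nondecreasing in $i$. Put $\psi(i,J+1)=1-\xi_i$, and $\psi(i,j)=1$ for $j>J+1$. Then $\psi\leq1$, \eqref{mono} holds, and each row sum of $1-\psi$ equals $\sum_{i'\leq i}R_{K_{i'}}$.

The values in column $J+1$ may be negative, but this does no harm. A cell with $i>\lfloor\mu k\rfloor$ has $j\leq k-\lfloor\mu k\rfloor\leq J$. So all tail cells, and all cells counted in $U(D')$, lie in columns $j\leq J$. The cells of diagonal $k-r_k$ that are not used in the comparison for \eqref{head} have $j\leq k-I_h\leq J$. These are the only places where we used $\psi\geq0$.

Let $\sigma$ be the mutual information between one cache and one file, measured in files and without conditioning. The files are independent, so any $s$ of them give at least $s\sigma$ about a cache. In particular, $\zeta=\mu-\sigma\geq0$. We claim that \eqref{diag} holds for heads and for whole diagonals, with $\mu k$ replaced by
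\begin{align}\label{newdiag}
\mu J+(k-J)\sigma+\frac1D=\mu k+(J-k)\zeta+\frac1D .
\end{align}
For $k\leq J$, this follows from \eqref{chain}, since \eqref{newdiag} bounds $H(Z|W_{>k})$. For $k>J$, the user requests $W_0$ in the first $i_0=k-J$ rounds. It decodes $W_0$ from each of these deliveries, so $H(X_i|Z)\leq R_{K_i}-(1-\sigma)$ for $i\leq i_0$. Hence
\begin{align}
H(Z|X_{\leq i_0})&=H(Z)+H(X_{\leq i_0}|Z)-H(X_{\leq i_0})\notag\\
&\leq\mu J+\frac1D+\xi_{i_0}-i_0(1-\sigma).
\end{align}
By \eqref{chain}, this bounds the sum over the cells after row $i_0$. The first $i_0$ cells sum to $i_0-\xi_{i_0}$. Adding the two proves the claim.

Define the slacks using \eqref{newdiag}, and repeat Steps 1--3. The right side of \eqref{main} gains the term
\begin{align}\label{extra}
\zeta\sum_{k\leq D'}(J-k+r_k).
\end{align}
For $D'=D$, this term is $-\zeta((\mu-\frac12)D^2+O(D))$, which is nonpositive for large $D$. Since $U(D)+\Delta(D)\geq0$ and $\Sigma\leq2\ell D$, it also follows that $\zeta D^2=O(\ell D)$. Therefore \eqref{extra} is $O(\ell D)$ for every $D'$, and Step 4 is unchanged. Step 5 uses only $D'=D$, and gives the same contradiction.
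\end{Proof}

\medskip
The first claim of Theorem~\ref{thm_con} used only a network with as many files as users. The second used a number of files that is quadratic in the number of users. Letting $m\to\infty$ in Theorem~\ref{thm_ach} and $L\to\infty$ in Theorem~\ref{thm_con}, we obtain our main result.

\begin{theorem}
For every $\mu\in(0,1)$, the supremum of the excess gain over all sequences achievable with intra-file prefetching is $1/4$. For $\mu>1/2$, the supremum over all achievable sequences is also $1/4$.
\end{theorem}

\section{Numerical Results}

For $\mu=1/2$ and odd $m$, the threshold is $\theta=(m-1)/2$ and $\lambda=m\binom{m-1}{\theta}2^{1-m}$. Theorem~\ref{thm_ach} then gives the excess gains $0.167$, $0.188$, $0.197$ and $0.208$ for $m=1,3,5$ and $9$. The case $m=1$ is Example~\ref{ex1}, which already achieves two thirds of the optimum.

Theorem~\ref{thm_con} also limits the value of a rough estimate of $K$. Suppose that the prefetching is intra-file, and that $K$ is large and known only up to a factor $L$. Then the constant that can be guaranteed is at most $0.46$ for $L=10^3$ and at most $0.34$ for $L=10^6$, compared with $1$ when $K$ is known exactly.

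\section{Conclusion}

We determined the asymptotically optimal gain of decentralized caching with intra-file coded prefetching, for an unknown number of users and at least as many files. It is $KM/N+1/4$, as a supremum over placements. For $M/N>1/2$ and a large library, coding across files cannot improve it. Whether such coding helps for $M/N\leq1/2$ is not settled here. The exact trade-off among the rates at small $K$, and the file size needed to approach the optimum, also remain open.

\begin{thebibliography}{99}

\bibitem{mn14}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{mn15}
M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, pp.~1029--1040, 2015.

\bibitem{yma16}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.

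\bibitem{wu}
Y.-P. Wei and S.~Ulukus, ``Novel decentralized coded caching through coded prefetching,'' arXiv:1806.09619, 2018.

\bibitem{rmm18}
H.~Reisizadeh, M.~A. Maddah-Ali, and S.~Mohajer, ``Erasure coding for decentralized coded caching,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{rmm19}
H.~Reisizadeh, M.~A. Maddah-Ali, and S.~Mohajer, ``Subspace coding for coded caching: Decentralized and centralized placements meet for three users,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{mt}
Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~1133--1138.

\bibitem{t1}
D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.

\bibitem{t2}
D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.

\bibitem{em}
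M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{twb}
I.~Tamo, Z.~Wang, and J.~Bruck, ``Zigzag codes: MDS array codes with optimal rebuilding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{fr}
M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar. Combin.}, vol.~52, 2004.

\bibitem{iqs}
G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam, ``Constructive non-commutative rank computation is in deterministic polynomial time,'' \emph{Comput. Complexity}, vol.~27, 2018; arXiv:1512.03531.

\bibitem{yma17}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp.~647--663, 2019.

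\bibitem{tian}
C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, p.~603, 2018.

\end{thebibliography}

\end{document}
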